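\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Vanishing horizon and vanishing control cost]{Source control of the nonlocal $p$-Laplacian with vanishing horizon and vanishing control cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal control in the source for the nonlocal $p$-Laplacian in dimension $N$, with $p\neq2$ and a rescaled radial singular kernel of horizon $\delta$. The cost contains an energy of the state, a weakly continuous function of the source $g$, and a penalization $\beta\int|g|^{p'}$. We ask what happens when $\beta$ vanishes together with $\delta$. If $\beta/\delta^{p'}\to\infty$, the limit is the relaxation of the local problem. If $\beta/\delta^{p'}\to0$, it is a second relaxed problem, given by a cell formula. In both cases the limit pair may violate the $p$-Laplace equation. The two limit problems agree if $N=1$, and also if $p=4$ (under a monotonicity condition on the kernel when $N=3$). For $N\geq2$ and suitable data their values differ: for every kernel if $p<4/3$, and for some kernels if $4/3\leq p<2$ or $p$ is large. In the examples with $p<2$, the optimal values converge to the local one if and only if $\beta/\delta^{p'}\to\infty$.
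\end{abstract}
\maketitle

\section{Introduction\label{S1}}

In a nonlocal diffusion model the gradient is replaced by differences of the state between points whose distance is less than a \textit{horizon} $\delta$. When such a model governs a control problem, one expects to recover a classical control problem as $\delta\to0$. Mu\~{n}oz \cite{Mu} proved results of this kind for the nonlocal $p$-Laplacian, with the source $g$ as control. His cost has two coercive terms: a penalization $\beta\int|g|^{p'}$ and a multiple of a nonlocal energy of the state. The passage to the limit rests on the first one, which confines the sources to a compact subset of $W^{-1,p'}$. The second one bounds the sources only in the dual of the energy space. At a fixed horizon this is still enough to pass to the limit in the state equation, as is pointed out in \cite[Section 3]{Mu}.

This suggests the question studied here. Suppose that the cost records some macroscopic information about the source, such as its price or a few of its moments. What is the local limit if $\beta=0$, or if $\beta$ tends to zero with the horizon? We shall see that the optimal sources may oscillate, and that the answer may depend on whether they can afford to oscillate at the scale of the horizon.

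\subsection{Hypotheses}

Let $\Omega\subset\R^N$ be a bounded Lipschitz domain, let $1<p<\infty$ and $p'=p/(p-1)$, and write $j(t)=|t|^{p-2}t$ for scalars and for vectors. We assume throughout that $p\neq2$. For $p=2$ the state equation is linear and is preserved by weak limits.

We denote the unit ball and sphere by $\Bb$ and $\Sp$, and put $\omega=z/|z|$. A \emph{kernel} is a radial function $k\geq0$, vanishing outside $\Bb$, such that
\begin{equation}\label{kernel}
\int_{\Bb}|\omega_1|^pk(z)\,dz=1,\qquad k(z)\geq\frac{c_0}{|z|^{N+(s-1)p}}\quad\text{in }\Bb,
\end{equation}
for some $c_0>0$ and $s\in(0,1)$. We write $dk=k(z)\,dz$. By radial symmetry and differentiation,
\begin{equation}\label{moments}
\int|\xi\cdot\omega|^p\,dk=|\xi|^p,\qquad\int j(\xi\cdot\omega)\,\omega\,dk=j(\xi)\qquad(\xi\in\R^N).
\end{equation}
For $0<\delta\leq1$ we set $k_\delta=\delta^{-N}k(\cdot/\delta)$ and
\[
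D_\delta u(x,z)=\frac{u(x+\delta z)-u(x)}{\delta|z|}.
\]
The symbol $\|\cdot\|_p$ stands for the norm of $L^p(\R^N)$ or of $L^p(\R^N\times\Bb;dx\,dk)$. The energy space, with norm $\|D_\delta w\|_p$, is
\[
X_0=X_0(\delta)=\{w\in L^p(\R^N):w=0\text{ outside }\Omega,\ \|D_\delta w\|_p<\infty\}.
\]
The class $\mathcal H$ consists of the measurable functions that vanish outside $\Omega$ and take values in $[h_{\min},h_{\max}]\subset(0,\infty)$ in $\Omega$. For $h\in\mathcal H$, the form used in \cite{Mu} is
\begin{align*}
B_h(u,w)&=\iint\frac{h(x)+h(x')}{2}\,k_\delta(x'-x)\frac{j(u(x')-u(x))\,(w(x')-w(x))}{|x'-x|^p}\,dx'dx\\
&=\int_\Omega h\int j(D_\delta u)\,D_\delta w\,dk\,dx.
\end{align*}

The \emph{data} of the problems are the following:
\begin{itemize}
\item two coefficients $h,h_0\in\mathcal H$, a number $\gamma>0$, and a boundary value $u_0\in W^{1,p}(\R^N)$ with compact support;
\item a measurable function $G\geq0$ on $\Omega\times\R$, uniformly Lipschitz in its second variable, with $G(\cdot,0)\in L^1(\Omega)$;
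\item a sequentially weakly continuous $\Phi:W^{-1,p'}(\Omega)\to\R$ with $\Phi(g)\geq-C(1+\|g\|_{W^{-1,p'}})$.
\end{itemize}
Examples of $\Phi$ are $\langle g,\psi\rangle$ and finite sums $\sum_i|\langle g,\psi_i\rangle-c_i|^2$, with $\psi,\psi_i\in W_0^{1,p}(\Omega)$. Since $W_0^{1,p}(\Omega)\subset X_0$, the number $\Phi(g)$ is defined by restriction for every $g\in X_0'$.

\subsection{Formulation of the problems}

\subsubsection{The nonlocal problem}

For $\beta\geq0$, the problem $(\mathcal P^\delta_\beta)$ is to minimize
\begin{equation}\label{cost}
I_{\delta,\beta}(g,u)=\int_\Omega G(x,u)\,dx+\beta\int_\Omega|g|^{p'}dx+\gamma B_{h_0}(u,u)+\Phi(g)
\end{equation}
subject to
\begin{equation}\label{state}
u\in u_0+X_0,\qquad B_h(u,w)=\langle g,w\rangle\quad\text{for all }w\in X_0.
\end{equation}
If $\beta>0$ the controls range over $L^{p'}(\Omega)$. If $\beta=0$ they range over $X_0'$ and the second term of (\ref{cost}) is omitted. We call $m(\delta,\beta)$ the optimal value.

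\subsubsection{The local problem}

The problem $(\mathcal P^{loc})$ is to minimize
\[
\int_\Omega G(x,u)\,dx+\gamma\int_\Omega h_0|\nabla u|^pdx+\Phi(g)
\]
over the pairs with $u\in u_0+W_0^{1,p}(\Omega)$ and $g=-\dv(h\,j(\nabla u))\in W^{-1,p'}(\Omega)$.

\subsubsection{Two relaxed problems}

Let $\phi$ be smooth and periodic with respect to some lattice of $\R^N$, and let $\av$ denote the mean over a period. The mean energy and the mean flux of the function $\xi\cdot y+\phi(y)$ are
\[
E(\xi,\phi)=\av\int|\xi\cdot\omega+D_1\phi|^p\,dk,\qquad S(\xi,\phi)=\av\int j(\xi\cdot\omega+D_1\phi)\,\omega\,dk.
\]
For $\xi,\sigma\in\R^N$ we define
\begin{align*}
V_k(\xi,\sigma)&=\inf\Big\{\sum_i\theta_iE(\xi_i,\phi_i):\ \sum_i\theta_i\xi_i=\xi,\ \sum_i\theta_iS(\xi_i,\phi_i)=\sigma\Big\},\\
V_{loc}(\xi,\sigma)&=\inf\Big\{\sum_i\theta_i|\xi_i|^p:\ \sum_i\theta_i\xi_i=\xi,\ \sum_i\theta_ij(\xi_i)=\sigma\Big\},
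\end{align*}
where the infima run over finite convex combinations. By (\ref{moments}), $V_{loc}$ is obtained by allowing only $\phi_i=0$. For $u\in u_0+W_0^{1,p}(\Omega)$ and $\sigma\in L^{p'}(\Omega;\R^N)$, let
\[
\mathcal R_k(u,\sigma)=\int_\Omega G(x,u)\,dx+\gamma\int_\Omega h_0V_k(\nabla u,\sigma)\,dx+\Phi(-\dv(h\sigma)),
\]
and define $\mathcal R_{loc}$ in the same way with $V_{loc}$. Their infima are denoted by $r_k$ and $r_{loc}$.

\medskip

The localization of nonlocal energies goes back to \cite{BBM,Po}. Linear nonlocal source control is treated in \cite{DG,MSS}. The convergence theorems of \cite{Mu} concern fixed $\beta>0$ and $\Phi=0$, with either $\gamma=0$ or $p=2$, and they allow kernels that are not rescalings of a single profile. The recent works \cite{CS,Si} deal with nonlocal gradients, including nonconvex state energies and gradient-dependent costs. They also keep a fixed positive weight on $|g|^{p'}$. We know of no study of the joint limit for a nonlinear state equation.

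If $\beta=0$ and $\Phi$ is linear, eliminating $g$ turns (\ref{cost}) into a nonconvex nonlocal functional. Integral representations and bounds for the limits of such functionals are given in \cite{AABPT,MS}, so the appearance of a cell formula is to be expected. It is also known from lattice models that oscillations at the interaction scale may or may not lower the energy \cite{FT,BCST}. These results do not decide what happens for the energy and the flux of the $p$-Laplacian. That comparison, and the scale $\beta\sim\delta^{p'}$, are the main contributions of this article. From \cite{FT} we borrow the idea of splitting an energy into cells.

\subsection{Results and organization}

Section \ref{S2} collects some tools and the first properties of the two densities. In Section \ref{S3} we check that $(\mathcal P^\delta_\beta)$ has a solution, even for $\beta=0$. Section \ref{S4} contains the lower bounds for the energy.

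In Section \ref{S5} we let $\delta\to0$ and $\beta=\beta_\delta\to0$. The infimum of $(\mathcal P^{loc})$ is $r_{loc}$, and Theorem \ref{Tlimit} gives
\[
m(\delta,\beta_\delta)\to r_{loc}\ \text{ if }\ \beta_\delta/\delta^{p'}\to\infty,\qquad m(\delta,\beta_\delta)\to r_k\ \text{ if }\ \beta_\delta/\delta^{p'}\to0,
\]
together with convergence of optimal pairs along subsequences. Corollary \ref{Cor} is an example in which the optimal states tend to zero while the optimal sources tend weakly to an explicit positive constant.

Section \ref{S6} compares the two limits. They coincide for all data if $N=1$ or $p=4$, provided that $k(z)/|z|^4$ is radially nonincreasing when $N=3$ (Theorem \ref{Tfour}). If $N\geq2$, there are data with $r_k<r_{loc}$: for every kernel when $p<4/3$, and for some kernels when $4/3\leq p<2$ or $p$ is large (Theorem \ref{Tgap}). In these examples the local problem has a smooth solution, and for $p<2$ the condition $\beta_\delta/\delta^{p'}\to\infty$ is necessary as well as sufficient for convergence to its value.

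We do not identify the limit problem when $\beta_\delta/\delta^{p'}$ has a finite positive limit, unless $r_k=r_{loc}$. Nor do we decide whether $V_k=V_{loc}$ for the remaining exponents and kernels.

\section{Preliminary results and the relaxed densities\label{S2}}

\subsection{Preliminaries}

Constants $C$ are independent of $\delta$. Our states are supported in a fixed ball, so the relevant measure spaces are finite. A sequence $(F_n)$ is \emph{$p$-equi-integrable} if $(|F_n|^p)$ is uniformly integrable. We write $\rho_t$ for a standard radial mollifier of radius $t$, acting in the variable $x$.

\begin{enumerate}
\item[(P1)] If $w\in W^{1,p}(\R^N)$, then $D_\delta w(x,z)=\int_0^1\omega\cdot\nabla w(x+t\delta z)\,dt$. Hence $\|D_\delta w\|_p\leq\|\nabla w\|_p$, and $D_\delta w\to\omega\cdot\nabla w$ in $L^p$ as $\delta\to0$. Averages of translates of a $p$-equi-integrable family form a $p$-equi-integrable family. In particular, this property passes from $(\nabla w_n)$ to $(D_{\delta_n}w_n)$. We also use the product rule
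\[
D_\delta(\chi w)(x,z)=\chi(x)D_\delta w(x,z)+w(x+\delta z)D_\delta\chi(x,z).
\]

\item[(P2)] For $w\in L^p(\R^N)$ and $0<\eta\leq1$,
\begin{equation}\label{moll}
\|w-\rho_{\eta\delta}*w\|_p+\eta\delta\|\nabla\rho_{\eta\delta}*w\|_p\leq C\delta\eta^s\|D_\delta w\|_p.
\end{equation}
Indeed, the $p$-th power of the left side is at most
\[
C\eta^{-N}\int_{|z|<\eta}\|w(\cdot+\delta z)-w\|_p^p\,dz,
\]
and $k(z)/|z|^p\geq c_0\eta^{-N-sp}$ for $|z|<\eta$. Letting $\eta\to0$ and using Rellich's theorem, we see that $X_0\subset L^p$ is compact for fixed $\delta$. The choice $\eta=1$ gives $\|w\|_p\leq C\|D_\delta w\|_p$ on $X_0$. It also shows that, if $\delta_n\to0$, a sequence $w_n\in X_0(\delta_n)$ with bounded norms has a subsequence converging in $L^p$ to an element of $W_0^{1,p}(\Omega)$. Finally, for $w\in X_0$, symmetry gives $\|D_\delta w\|_p^p\leq2\int_\Omega\int|D_\delta w|^pdk\,dx$.

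\item[(P3)] The map $j:L^p\to L^{p'}$ is uniformly continuous on bounded sets. Let $(F_n)$ and $(F_n')$ be bounded in $L^p$. The two expressions
\[
(j(F_n')-j(F_n))(F_n'-F_n),\qquad|F_n'|^p-|F_n|^p-p\,j(F_n)(F_n'-F_n)
\]
are comparable to $(|F_n|+|F_n'|)^{p-2}|F_n'-F_n|^2$. So if the integral of either tends to zero, then $F_n'-F_n\to0$ in $L^p$. If $F_n'-F_n\to0$ only in measure, then $j(F_n')-j(F_n)\to0$ in measure. Moreover, for $1<q<\infty$, if a bounded sequence in $L^q$ tends to zero in measure, its product with a $q'$-equi-integrable sequence tends to zero in $L^1$.

\item[(P4)] Every bounded sequence in $L^p$ has a subsequence that is the sum of a $p$-equi-integrable sequence and a sequence tending to zero in $L^1$. For gradients we use the decomposition lemma \cite[Lemma 1.2]{FMP}: if $U$ is a ball and $(w_n)$ is bounded in $W^{1,p}(U)$, then along a subsequence there are $w_n'\in W^{1,p}(U)$, with $p$-equi-integrable gradients, such that $|\{w_n'\neq w_n\}|\to0$. By the theorems of Poincar\'e and Rellich, $w_n'-w_n\to0$ in $L^p$. If the $w_n$ are supported in a fixed compact subset of $U$, a fixed cut-off gives the $w_n'$ compact support too.

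\item[(P5)] Scalar gradients can be laminated \cite[Chapter X]{ET}. Given a bounded open set $Q$ and a convex combination $\xi=\sum\theta_i\xi_i$, there are uniformly Lipschitz functions $\zeta_n\to0$, vanishing outside $Q$, and for each $n$ disjoint open sets $U_{i,n}\subset Q$, such that $\xi+\nabla\zeta_n=\xi_i$ on $U_{i,n}$ and $1_{U_{i,n}}\wto\theta_i$ weakly-$*$ in $L^\infty(Q)$.
\end{enumerate}

\subsection{The densities}

We need the constant
\[
M_p=\max_{r>0}\frac{r^{p-1}-r}{1+r^p},
\]
which also occurs in the study of the numerical index of $L^p$ \cite{MM}. The quotient changes sign under $r\mapsto1/r$. Hence $M_p$ is also the maximum of its absolute value, and $M_p>0$ because $p\neq2$.

\begin{lemma}\label{Ldens}
The functions $V_k$ and $V_{loc}$ are convex and continuous, and
\begin{equation}\label{growth}
\max\{|\xi|^p,|\sigma|^{p'}\}\leq V_k(\xi,\sigma)\leq V_{loc}(\xi,\sigma)\leq C(|\xi|^p+|\sigma|^{p'}).
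\end{equation}
For every $\eta\in\R^N$,
\begin{equation}\label{minor}
V_k(\xi,\sigma)\geq M_p^{-1}\big(\eta\cdot\sigma-j(\eta)\cdot\xi\big)-|\eta|^p.
\end{equation}
Furthermore,
\begin{equation}\label{zero}
V_k(0,\sigma)=V_{loc}(0,\sigma)=(p-1)\Big(\frac{|\sigma|}{pM_p}\Big)^{p'}.
\end{equation}
\end{lemma}

\begin{proof}
Convexity and $V_k\leq V_{loc}$ follow from the definitions. Since $\av D_1\phi(\cdot,z)=0$, the inequalities of Jensen and H\"older give $E\geq|\xi|^p$ and $E\geq|S|^{p'}$. This yields the first inequality in (\ref{growth}).

For real $t$ and $\tau$ we have $\tau j(t)-j(\tau)t\leq M_p(|t|^p+|\tau|^p)$. We take $t=\xi\cdot\omega+D_1\phi$ and $\tau=\eta\cdot\omega$, and integrate. The result is $\eta\cdot S-j(\eta)\cdot\xi\leq M_p(E+|\eta|^p)$, which implies (\ref{minor}). Maximizing in $\eta$ for $\xi=0$ gives the lower bound in (\ref{zero}).

Let $r$ attain $M_p$. Then $j(t)-t=M_p(1+|t|^p)$ at $t=r$ and at $t=-1/r$. Mix these two values so that the mean is zero. If $y$ is the resulting mean of $j(t)$, then $y>0$ and the mean of $|t|^p$ is $y/M_p-1$. By Young's inequality, for each unit vector $e$,
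\[
V_{loc}(0,ye)\leq y/M_p-1\leq(p-1)\big(y/(pM_p)\big)^{p'}.
\]
By homogeneity (\ref{zero}) follows. Finally, the splitting
\[
(\xi,\sigma)=\tfrac12(2\xi,j(2\xi))+\tfrac12(0,2\sigma-j(2\xi))
\]
gives the last inequality in (\ref{growth}), and finite convex functions are continuous.
\end{proof}

By the direct method, $r_k$ and $r_{loc}$ are attained, and $r_k\leq r_{loc}$. For fixed $\xi$ both densities have the minimum $|\xi|^p$, at $\sigma=j(\xi)$. Thus the term $\Phi$ is needed for the relaxation to have any effect on the optimal value. By continuity and approximation,
\begin{equation}\label{cell}
E(\xi,\phi)\geq V_k(\xi,S(\xi,\phi))\quad\text{for all periodic }\phi\in W^{1,p}_{loc}(\R^N).
\end{equation}

\section{Weak continuity of the state equation and existence of nonlocal optimal controls\label{S3}}

Here $\delta$ is fixed. Each $g\in X_0'$ has exactly one state, the minimizer of the strictly convex and coercive functional $\frac1pB_h(w,w)-\langle g,w-u_0\rangle$ on $u_0+X_0$. Conversely, each $u\in u_0+X_0$ is the state of one $g\in X_0'$, and
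\[
\|g\|_{W^{-1,p'}}\leq C\|g\|_{X_0'}\leq C\|D_\delta u\|_p^{p-1}.
\]
Consequently all admissible pairs satisfy
\begin{equation}\label{coer}
I_{\delta,\beta}(g,u)\geq c\|D_\delta u\|_p^p+\beta\int_\Omega|g|^{p'}dx-C,
\end{equation}
with $c>0$ and $C$ independent of $\delta$ and $\beta$. The next proof uses the weak continuity of the nonlocal operator, which is well known for the fractional $p$-Laplacian (see, for instance, \cite{CMS}).

\begin{theorem}[Existence]\label{Texist}
For every $\beta\geq0$, the problem $(\mathcal P^\delta_\beta)$ has a solution.
\end{theorem}

\begin{proof}
Take a minimizing sequence $(g_n,u_n)$. By (\ref{coer}) and (P2), we may assume that $u_n\to u$ in $L^p$ and almost everywhere. Then $D_\delta u_n\to D_\delta u$ almost everywhere, and $u\in u_0+X_0$ by Fatou's lemma. Being bounded in $L^{p'}$, the functions $j(D_\delta u_n)$ converge weakly to $j(D_\delta u)$. Hence $g_n\wto g$ in $X_0'$, where $(g,u)$ solves (\ref{state}). If $\beta>0$, the convergence is also weak in $L^{p'}$. The terms with $G$ and $\Phi$ converge, and the other two terms of (\ref{cost}) are lower semicontinuous.
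\end{proof}

\section{Lower bounds for the energy if $\delta\to0$\label{S4}}

We introduce the energy density and the flux of a state,
\[
\mathcal E_\delta[u](x)=\int|D_\delta u|^p\,dk,\qquad\sigma_\delta[u](x)=\int j(D_\delta u)\,\omega\,dk.
\]
Let $\delta_n\to0$ and write $D_n$, $\mathcal E_n$, $\sigma_n$ for the corresponding operators. Let $(g_n,u_n)$ solve (\ref{state}), with $\|D_nu_n\|_p$ bounded. By (P2), along a subsequence,
\begin{equation}\label{conv}
u_n\to u\in u_0+W_0^{1,p}(\Omega)\ \text{ in }L^p,\qquad\sigma_n[u_n]\wto\sigma\ \text{ in }L^{p'}(\Omega;\R^N).
\end{equation}
For $w\in W_0^{1,p}(\Omega)$, (P1) gives $B_h(u_n,w)=\int_\Omega h\,\sigma_n[u_n]\cdot\nabla w\,dx+o(1)$. Thus (\ref{conv}) implies
\begin{equation}\label{gconv}
g_n\wto-\dv(h\sigma)\quad\text{in }W^{-1,p'}(\Omega).
\end{equation}
In general $\sigma\neq j(\nabla u)$, and our task is to estimate the energy that this discrepancy requires. Since the coefficients are only measurable, we begin by removing concentrations.

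\begin{lemma}\label{Ldec}
Along a subsequence there are $v_n\in W^{1,p}(\R^N)$, supported in a fixed ball, such that $v_n\to u$ in $L^p$, the sequence $(D_nv_n)$ is $p$-equi-integrable, and $D_nv_n-D_nu_n\to0$ in $L^1$.
\end{lemma}

\begin{proof}
By (P4) we may write $D_nu_n=F_n+R_n$, where $(F_n)$ is $p$-equi-integrable and $R_n\to0$ in $L^1$. Fix $\eta\in(0,1)$ and put $u_n^\eta=\rho_{\eta\delta_n}*u_n$. By (\ref{moll}) this sequence is bounded in $W^{1,p}$ and tends to $u$ in $L^p$. Let $v_n^\eta$ be its modification given by (P4). Then $\nabla(v_n^\eta-u_n^\eta)\to0$ in $L^1$. Since $D_nu_n^\eta=\rho_{\eta\delta_n}*(F_n+R_n)$, we obtain
\begin{equation}\label{dec1}
D_nv_n^\eta-\rho_{\eta\delta_n}*F_n\to0
\end{equation}
in $L^1$. Both terms are $p$-equi-integrable, so (\ref{dec1}) holds in $L^p$.

Next we treat $|z|<\tau$ by H\"older's inequality and $|z|\geq\tau$ by (\ref{moll}). This gives
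\[
\|D_n(u_n^\eta-u_n)\|_1\leq C\Big(\int_{|z|<\tau}dk\Big)^{1/p'}+C\frac{\eta^s}{\tau}.
\]
Thus the left side tends to zero with $\eta$, uniformly in $n$. A diagonal argument provides a subsequence and $\eta_n\to0$ such that $v_n=v_n^{\eta_n}$ tends to $u$ in $L^p$, satisfies $D_n(v_n-u_n)\to0$ in $L^1$, and satisfies (\ref{dec1}) in $L^p$. By (P1), the sequence $(\rho_{\eta_n\delta_n}*F_n)$ is $p$-equi-integrable, and hence so is $(D_nv_n)$.
\end{proof}

\begin{theorem}\label{Tlower}
For the sequence in (\ref{conv}),
\[
\liminf_nB_{h_0}(u_n,u_n)\geq\int_\Omega h_0V_k(\nabla u,\sigma)\,dx.
\]
If $g_n\in L^{p'}(\Omega)$ and $\delta_n\|g_n\|_{L^{p'}}\to0$, the same inequality holds with $V_{loc}$.
\end{theorem}

\begin{proof}
Pass to a subsequence realizing the lower limit, and take $v_n$ from Lemma \ref{Ldec}. By (P3), $\sigma_n[v_n]\wto\sigma$. We may assume that $\mathcal E_n[v_n]\wto\mathcal E$ in $L^1(\Omega)$. Convexity and (P3) give
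\[
B_{h_0}(u_n,u_n)\geq B_{h_0}(v_n,v_n)+pB_{h_0}(v_n,u_n-v_n)\to\int_\Omega h_0\mathcal E\,dx.
\]
It remains to bound the last integral from below.

\emph{The general case.} Let $x_0\in\Omega$ be a Lebesgue point of $\mathcal E$ and $\sigma$, and a $p$-Lebesgue point of $\nabla u$. Put $\xi=\nabla u(x_0)$, and let $Q\subset\Omega$ be a cube centered at $x_0$. Choose $\chi_n\in C_c^\infty(Q;[0,1])$ tending pointwise to $1$ so slowly that $\dist(\operatorname{supp}\chi_n,\partial Q)>\delta_n$ and $\|\nabla\chi_n\|_\infty\|v_n-u\|_p\to0$. Let $\psi_n$ be the $Q$-periodic extension of $\chi_n(v_n-u)$. By (P1) and equi-integrability,
\[
\xi\cdot\omega+D_n\psi_n=D_nv_n+(\xi-\nabla u)\cdot\omega+o(1)\quad\text{in }L^p(Q\times\Bb).
\]
Put $\phi_n=\psi_n(\delta_n\cdot)/\delta_n$. We let $n\to\infty$ and then shrink $Q$ to $x_0$. The mean of $|\xi-\nabla u|^p$ over $Q$ tends to zero. By (P3), applied with the normalized measure on $Q$, it follows that $E(\xi,\phi_n)$ approaches $\mathcal E(x_0)$ and $S(\xi,\phi_n)$ approaches $\sigma(x_0)$. Now (\ref{cell}) and the continuity of $V_k$ give $\mathcal E(x_0)\geq V_k(\nabla u(x_0),\sigma(x_0))$.

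\emph{The case $\delta_n\|g_n\|_{L^{p'}}\to0$.} We use the equation to exclude oscillations at the scale $\delta_n$. Choose $t_n\to0$ with $t_n/\delta_n\to\infty$ and $t_n\|g_n\|_{L^{p'}}\to0$. Let $\bar v_n=\rho_{t_n}*\rho_{\delta_n}*v_n$. By (\ref{moll}),
\[
\|\bar v_n-v_n\|_p\leq Ct_n,\qquad\|\nabla\bar v_n\|_p\leq C,\qquad\|\nabla^2\bar v_n\|_p\leq C/t_n.
\]
In particular $\nabla\bar v_n\wto\nabla u$, and $\|D_n\bar v_n-\omega\cdot\nabla\bar v_n\|_p\leq C\delta_n/t_n\to0$.

Let $0\leq\chi\in C_c^\infty(\Omega)$ and test (\ref{state}) with $\chi(\bar v_n-v_n)$. The right side tends to zero by the choice of $t_n$. The sequence $D_n(\bar v_n-v_n)$ is $p$-equi-integrable, so the product rule and (P3) give
\[
\int_\Omega h\chi\int j(D_nv_n)\,(D_n\bar v_n-D_nv_n)\,dk\,dx\to0.
\]
By Jensen's inequality and the uniform integrability of $\mathcal E_n[v_n]$,
\[
\int h\chi\,\mathcal E_n[\bar v_n]\,dx\leq\int\big(\rho_{t_n}*\rho_{\delta_n}*(h\chi)\big)\mathcal E_n[v_n]\,dx=\int h\chi\,\mathcal E_n[v_n]\,dx+o(1).
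\]
These two relations and (P3) show that $D_n(\bar v_n-v_n)\to0$ in $L^p(\{\chi=1\}\times\Bb)$. Since $\chi$ is arbitrary, equi-integrability gives convergence in $L^p(\Omega\times\Bb)$. Therefore $D_nv_n-\omega\cdot\nabla\bar v_n\to0$ in that space. By (\ref{moments}), $j(\nabla\bar v_n)\wto\sigma$ and $|\nabla\bar v_n|^p\wto\mathcal E$ in $\Omega$. We conclude from $|\nabla\bar v_n|^p\geq V_{loc}(\nabla\bar v_n,j(\nabla\bar v_n))$ and the weak lower semicontinuity of convex integrals.
\end{proof}

\section{The limit of the optimal control problem\label{S5}}

We first construct competitors. A \emph{pattern} consists of a function $u\in u_0+W_0^{1,p}(\Omega)$, finitely many disjoint open sets $U_i\subset\Omega$, and smooth periodic functions $\phi_i$. Put $\phi^x=\phi_i$ for $x\in U_i$, and $\phi^x=0$ for all other $x$. The cost of the pattern is
\[
J=\int_\Omega G(x,u)\,dx+\gamma\int_\Omega h_0E(\nabla u,\phi^x)\,dx+\Phi\big(-\dv(h\,S(\nabla u,\phi^x))\big).
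\]
The pattern is \emph{plain} if all $\phi_i$ vanish. In that case $J$ is the cost of $u$ in $(\mathcal P^{loc})$.

\begin{lemma}\label{Lupper}
The infimum of $J$ is $r_k$ over all patterns, and $r_{loc}$ over plain patterns. If $\beta_\delta\to0$, then $\limsup_{\delta\to0}m(\delta,\beta_\delta)\leq J$ for every plain pattern. If $\beta_\delta/\delta^{p'}\to0$, this holds for every pattern.
\end{lemma}

\begin{proof}
\emph{Step 1: the infima.} By definition of the densities, $J\geq r_k$, and $J\geq r_{loc}$ for plain patterns. Conversely, let $(u,\sigma)$ be given and fix $\eps\in(0,1)$. Approximate $(\nabla u,\sigma)$ within $\eps$ in $L^p\times L^{p'}$ by a pair $(\bar\xi,\bar\sigma)$ that is constant on finitely many disjoint open sets $Q$ covering almost all of $\Omega$. On each $Q$, choose a convex combination $(\theta_i,\xi_i,\phi_i)$ that attains $V_k(\bar\xi,\bar\sigma)$ within $\eps$. Add to $u$ the functions $\zeta_n$ of (P5), and place $\phi_i$ on $U_{i,n}$.

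The gradient on $U_{i,n}$ is $\xi_i+(\nabla u-\bar\xi)$, and the rest of $Q$ has vanishing measure. If we omit the term $\nabla u-\bar\xi$, the fluxes converge weakly to $\bar\sigma$ and the energy densities converge weakly to $\sum\theta_iE(\xi_i,\phi_i)$. By (\ref{growth}) the limit energies are bounded independently of $\eps$. Hence, by (P3), restoring the omitted term produces errors, in $L^{p'}$ and $L^1$ respectively, whose upper limits in $n$ tend to zero with $\eps$. Along a diagonal sequence of patterns, the states tend to $u$, the fluxes tend weakly to $\sigma$, and $J\to\mathcal R_k(u,\sigma)$. With $V_{loc}$ in place of $V_k$, the patterns are plain.

\emph{Step 2: oscillating states.} For a given pattern, define
\begin{equation}\label{vdelta}
v_\delta=u+\delta\sum_i\chi_{i,\delta}\,\phi_i(\cdot/\delta),\qquad\chi_{i,\delta}=\min\{1,\delta^{-1/2}\dist(\cdot,\R^N\setminus U_i)\}.
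\end{equation}
Then $v_\delta\in u_0+W_0^{1,p}(\Omega)$ and $v_\delta\to u$ in $L^p$. By (P1),
\[
D_\delta v_\delta(x,z)=\omega\cdot\nabla u(x)+(D_1\phi^x)(x/\delta,z)+o(1)\quad\text{in }L^p(\Omega\times\Bb).
\]
Thus $(D_\delta v_\delta)$ is $p$-equi-integrable. Approximating $\nabla u$ by simple functions and averaging the periodic terms, we find that $\sigma_\delta[v_\delta]\wto S(\nabla u,\phi^x)$ in $L^{p'}$ and $\mathcal E_\delta[v_\delta]\wto E(\nabla u,\phi^x)$ in $L^1$.

\emph{Step 3: integrable sources.} The source of $v_\delta$ need not belong to $L^{p'}$. Choose $t=t_\delta>0$ with $t\to0$ and $\beta_\delta/t^{p'}\to0$. If the pattern is not plain, we also require $t/\delta\to0$, which is possible when $\beta_\delta/\delta^{p'}\to0$. Let $u_\delta$ minimize
\[
B_h(w,w)+t^{-p}\|w-v_\delta\|_p^p,\qquad w\in u_0+X_0.
\]
Then $B_h(u_\delta,u_\delta)\leq B_h(v_\delta,v_\delta)$ and $\|u_\delta-v_\delta\|_p\leq Ct$. The function $u_\delta$ is the state of $g_\delta=-t^{-p}j(u_\delta-v_\delta)$, and
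\[
\beta_\delta\int_\Omega|g_\delta|^{p'}dx\leq C\beta_\delta/t^{p'}\to0.
\]

We claim that $B_h(v_\delta,u_\delta-v_\delta)\to0$. The functions $D_\delta(u_\delta-v_\delta)$ are bounded in $L^p$. If $t/\delta\to0$, they tend to zero in $L^p$ on each region $|z|>\tau$, hence in measure, and the claim follows from (P3). If the pattern is plain, $j(D_\delta v_\delta)$ converges strongly in $L^{p'}$, while $D_\delta(u_\delta-v_\delta)\wto0$. To see the latter, test against a smooth function of $x$ times a bounded function of $z$, and move the difference quotient onto the smooth factor.

The claim gives
\[
B_h(u_\delta,u_\delta)-B_h(v_\delta,v_\delta)-pB_h(v_\delta,u_\delta-v_\delta)\leq o(1).
\]
By (P3), $D_\delta(u_\delta-v_\delta)\to0$ in $L^p(\Omega\times\Bb)$. So $u_\delta$ has the same limit, limit flux and limit energy as $v_\delta$. By (\ref{gconv}), $I_{\delta,\beta_\delta}(g_\delta,u_\delta)\to J$.
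\end{proof}

\begin{theorem}\label{Tlimit}
The infimum of $(\mathcal P^{loc})$ is $r_{loc}$. Let $0\leq\beta_\delta\to0$, and let $(g_\delta,u_\delta)$ solve $(\mathcal P^\delta_{\beta_\delta})$. Then
\[
r_k\leq\liminf_{\delta\to0}m(\delta,\beta_\delta)\leq\limsup_{\delta\to0}m(\delta,\beta_\delta)\leq r_{loc}.
\]
Every sequence $\delta\to0$ has a subsequence along which $u_\delta\to u$ in $L^p$, $\sigma_\delta[u_\delta]\wto\sigma$ in $L^{p'}(\Omega;\R^N)$ and $g_\delta\wto-\dv(h\sigma)$ in $W^{-1,p'}(\Omega)$. Moreover:
\begin{enumerate}
\item If $\beta_\delta/\delta^{p'}\to\infty$, then $m(\delta,\beta_\delta)\to r_{loc}$ and $(u,\sigma)$ minimizes $\mathcal R_{loc}$.
\item If $\beta_\delta/\delta^{p'}\to0$, or if $r_k=r_{loc}$, then $m(\delta,\beta_\delta)\to r_k$ and $(u,\sigma)$ minimizes $\mathcal R_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion and all the upper bounds come from Lemma \ref{Lupper}. By (\ref{coer}), $\|D_\delta u_\delta\|_p$ and $\beta_\delta\int|g_\delta|^{p'}$ are then bounded, so (\ref{conv}) and (\ref{gconv}) hold along a subsequence. The terms with $G$ and $\Phi$ converge. Dropping the penalization and using Theorem \ref{Tlower}, we get along this subsequence
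\[
\liminf m(\delta,\beta_\delta)\geq\mathcal R_k(u,\sigma)\geq r_k.
\]
This proves the general lower bound and (2). In case (1), $\delta^{p'}\int|g_\delta|^{p'}\leq C\delta^{p'}/\beta_\delta\to0$. The second part of Theorem \ref{Tlower} then gives the same inequalities with $\mathcal R_{loc}$ and $r_{loc}$.
\end{proof}

The limit pair need not satisfy the local state equation.

\begin{corollary}\label{Cor}
Let $h=h_0=1_\Omega$, $\gamma=1$ and $u_0=0$. Let $\psi\in W_0^{1,p}(\Omega)$ solve $-\dv j(\nabla\psi)=1$, and take $G(x,u)=2|u|/M_p$ and $\Phi(g)=-\langle g,\psi\rangle/M_p$. Then $(\mathcal P^{loc})$ has no solution. For every kernel and every $\beta_\delta\to0$, the optimal pairs satisfy
\[
u_\delta\to0\ \text{ in }L^p(\Omega),\qquad g_\delta\wto pM_p\ \text{ in }W^{-1,p'}(\Omega).
\]
\end{corollary}

\begin{proof}
Inequality (\ref{minor}) with $\eta=\nabla\psi$ gives
\[
\mathcal R_{loc}(u,\sigma)\geq\mathcal R_k(u,\sigma)\geq M_p^{-1}\int_\Omega(2|u|-u)\,dx-\int_\Omega|\nabla\psi|^pdx.
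\]
By (\ref{zero}), equality holds throughout for $u=0$ and $\sigma=pM_p\,j(\nabla\psi)$. Hence $r_k=r_{loc}$, and every minimizer has $u=0$. The flux is then unique, because (\ref{zero}) is strictly convex. Theorem \ref{Tlimit} gives the stated limits. A solution of $(\mathcal P^{loc})$ would produce a minimizer with $\sigma=j(\nabla u)$, which is impossible.
\end{proof}

\section{Comparison of the two limit problems\label{S6}}

\subsection{The cases $N=1$ and $p=4$}

For $p=4$ the nonlocal energy turns out to be an exact average of local energies over triangles.

\begin{theorem}\label{Tfour}
Assume that $N=1$ or $p=4$. If $N=3$, assume also that $k(z)/|z|^4$ is a nonincreasing function of $|z|$. Then $V_k=V_{loc}$. Consequently $m(\delta,\beta_\delta)\to r_{loc}$ for all data and all $\beta_\delta\to0$.
\end{theorem}

\begin{proof}
Fix $(\xi,\phi)$. It suffices to find a random vector $T$ such that
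\begin{equation}\label{T}
\Ex\,T=\xi,\qquad\Ex\,j(T)=S(\xi,\phi),\qquad\Ex|T|^p=E(\xi,\phi).
\end{equation}
Indeed, Jensen's inequality then gives $V_{loc}(\xi,S(\xi,\phi))\leq E(\xi,\phi)$, and by convexity $V_{loc}\leq V_k$. If $N=1$, then $dk$ is a probability measure and we take $T=\xi+\omega D_1\phi$.

Let $p=4$ and $N\geq2$. Choose a two-dimensional subspace $\Pi$ containing $\xi$ and $S(\xi,\phi)$. Write $z=(y,\zeta)\in\Pi\times\Pi^\perp$, and let $R$ be the rotation of $\Pi$ by $2\pi/3$. We construct a measure $\pi$ on triples $z_i=(R^iy,\zeta_i)$, $i=0,1,2$, such that $z_0+z_1+z_2=0$ and each $z_i$ has the distribution $k(z)|z|^{-4}dz$.
\begin{itemize}
\item If $N=2$, there is no $\zeta$, and $z_0$ determines the triple.
\item If $N\geq4$, given $z_0=(y,\zeta_0)$, choose $\zeta'$ uniformly among the vectors of $\Pi^\perp$ that are orthogonal to $\zeta_0$ and have the same length. Put $\zeta_{1,2}=(-\zeta_0\pm\sqrt3\,\zeta')/2$. The three distributions agree by rotation invariance.
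\item If $N=3$, the conditional density of $\zeta$ given $y$ is even, is nonincreasing in $|\zeta|$, and depends on $y$ only through $|y|$. It is therefore a mixture of uniform laws on intervals $[-l,l]$. Given $l$, take $Z$ uniform on $[-1,1]$ and put
\[
(\zeta_0,\zeta_1,\zeta_2)=l\,(Z,\ Z-\operatorname{sgn}Z,\ \operatorname{sgn}Z-2Z).
\]
Each component is uniform on $[-l,l]$. Couplings of this kind are used in \cite{RU}.
\end{itemize}

Let $v(x)=\xi\cdot x+\phi(x)$. Let $d_0,d_1,d_2$ be the increments of $v$ along the sides of the triangle with vertices $x$, $x+z_0$, $x+z_0+z_1$. Their sum is zero, so there is a unique $T\in\Pi$ with $T\cdot R^iy=d_i$ for $i=0,1,2$. The mean of $d_i$ in $x$ is $\xi\cdot z_i=\xi\cdot R^iy$. Hence $\av T=\xi$ for each triple.

From $\cos^4\theta=\frac38+\frac12\cos2\theta+\frac18\cos4\theta$, and then by differentiation in $T$,
\begin{equation}\label{design}
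\frac13\sum_i(T\cdot R^iy)^4=\frac38|y|^4|T|^4,\qquad\frac13\sum_i(T\cdot R^iy)^3R^iy=\frac38|y|^4j(T).
\end{equation}
The first identity, applied to a fixed unit vector, and (\ref{kernel}) show that $\frac38|y|^4d\pi$ is a probability measure. Let $\Ex$ denote integration against it combined with $\av$. Now average (\ref{design}) in $x$ and integrate against $\pi$. Since $\av$ is translation invariant, the left sides become $E(\xi,\phi)$ and the projection of $S(\xi,\phi)$ on $\Pi$. As $S(\xi,\phi)\in\Pi$, this proves (\ref{T}). The last assertion follows from Theorem \ref{Tlimit}.
\end{proof}

\begin{remark}
For $p=4$ the density is explicit:
\[
V_{loc}(\xi,\sigma)=\inf_{\mu>|\xi|^2}\Big\{\mu^2+\frac{|\sigma-\mu\xi|^2}{\mu-|\xi|^2}\Big\}.
\]
If $\Ex\,T=\xi$, $\Ex\,j(T)=\sigma$ and $\mu=\Ex|T|^2$, then $\sigma-\mu\xi=\Ex[(|T|^2-\mu)(T-\xi)]$. The Cauchy--Schwarz inequality gives the lower bound, as in Pearson's inequality between skewness and kurtosis; for constant $T$, let $\mu\downarrow|\xi|^2$. For each $\mu>|\xi|^2$, equality holds for $T=\xi+Ye$, where $e$ is a unit vector parallel to $\sigma-\mu\xi$ and $Y$ takes two values, has mean zero and has variance $\mu-|\xi|^2$. The third moment of $Y$ is free, and it is chosen so that $\Ex\,j(T)=\sigma$.
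\end{remark}

\subsection{The cases $p<2$ and $p$ large}

Let $N\geq2$, and put
\[
\nu=\sqrt{p-1},\qquad\lambda=\frac{2\nu}{2-p},\qquad a=e_1-\lambda e_2,\qquad b=e_1+\lambda e_2.
\]
We shall exhibit an inequality that holds for all local gradients and can be violated by nonlocal plane waves. It is a form of the inequality of Liskevich and Perelmuter \cite{LP}.

\begin{lemma}\label{LLP}
For all $t\in\R^N$ we have $|t|^p-b\cdot j(t)\geq a\cdot t-1$, with equality at $t=e_1$.
\end{lemma}

\begin{proof}
For $t\neq0$ let $r=|t|=e^\tau$. Then $a\cdot t+b\cdot j(t)\leq|ra+r^{p-1}b|$. Since $1+\lambda^2=p^2/(p-2)^2$,
\begin{align*}
(1+r^p)^2-|ra+r^{p-1}b|^2&=(1-r^p)^2-(1+\lambda^2)(r-r^{p-1})^2\\
&=4r^p\Big(\sinh^2\frac{p\tau}{2}-\frac{p^2}{(p-2)^2}\sinh^2\frac{(p-2)\tau}{2}\Big).
\end{align*}
This is nonnegative, because $|p-2|<p$ and $(\sinh x)/x$ increases for $x>0$.
\end{proof}

In particular $V_{loc}(e_1,\sigma)\geq b\cdot\sigma$ for all $\sigma$. For $q=(q_1,q_2,0,\dots,0)$, with $d\omega$ the normalized measure on $\Sp$, let
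\[
L(q)=\mathrm{p.v.}\int_\Sp|\omega_1|^{p-2}\Big(1+\nu\frac{\omega_2}{\omega_1}\Big)\big(1-\cos(q\cdot\omega)\big)\,d\omega,\qquad\Lambda_k(q)=\int\frac{L(|z|q)}{|z|^2}\,dk.
\]
Discarding the terms that are odd in $\omega_1$, we obtain the absolutely convergent form
\begin{equation}\label{Lsym}
L(q)=\int_\Sp|\omega_1|^{p-2}\Big(1-\cos q_1\omega_1\cos q_2\omega_2+\nu\frac{\omega_2}{\omega_1}\sin q_1\omega_1\sin q_2\omega_2\Big)d\omega.
\end{equation}
Thus $L$ is continuous and $|L(q)|\leq C|q|^2$.

\begin{lemma}\label{Lwave}
Fix $q\neq0$ and let $\phi_\eps(y)=\eps\sin(q\cdot y)$. For small $\eps\geq0$,
\begin{equation}\label{exp}
E(e_1,\phi_\eps)-b\cdot S(e_1,\phi_\eps)=(p-1)\Lambda_k(q)\,\eps^2+O(\eps^3).
\end{equation}
Moreover, put $Y_\eps=j(\omega_1+D_1\phi_\eps)$. There is a function $f_\eps$ with $|f_\eps|\leq C\eps$ such that, for all $\delta$ and $w\in X_0$,
\begin{equation}\label{wavesource}
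\int_{\R^N}\int Y_\eps(x/\delta,z)\,D_\delta w\,dk\,dx=\frac1\delta\int f_\eps(x/\delta)\,w\,dx.
\end{equation}
\end{lemma}

\begin{proof}
We have $D_1\phi_\eps(y,r\omega)=\eps\mu(r,q\cdot y,\omega)$, where
\[
\mu(r,\theta,\omega)=(q\cdot\omega)\int_0^1\cos(\theta+tr\,q\cdot\omega)\,dt
\]
is smooth. Its mean in $\theta$ is zero, and the mean of $\mu^2$ is $(1-\cos(rq\cdot\omega))/r^2$.

Let $F(t)$ be $|t|^p$ or $j(t)$, and let $\kappa\in C^\infty(\Sp)$. We claim that
\[
H(\eps,r,\theta)=\int_\Sp F(\omega_1+\eps\mu)\,\kappa\,d\omega
\]
is smooth for $|\eps|\leq\eps_0$, $0\leq r\leq1$ and all $\theta$. Split $\kappa$ by a partition of unity. Away from $\{\omega_1=0\}$ the integrand is smooth. Near that set we use $t=\omega_1+\eps\mu$ as a coordinate. The integral becomes $\int F(t)K(t,\eps,r,\theta)\,dt$, with $K$ smooth and compactly supported in $t$, and the claim follows. By mollifying $F$, the same representation shows that
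\[
\partial_\eps^lH(0,r,\theta)=\int_\Sp F^{(l)}(\omega_1)\,\mu^l\kappa\,d\omega,\qquad l=1,2,
\]
with derivatives in the sense of distributions. Here $j''(t)=(p-1)(p-2)\,\mathrm{p.v.}\,|t|^{p-2}/t$.

Apply this to $|t|^p-(b\cdot\omega)j(t)$, whose second derivative at $t=\omega_1$ is
\[
(p-1)|\omega_1|^{p-2}\Big(p-(p-2)\frac{\omega_1+\lambda\omega_2}{\omega_1}\Big)=2(p-1)|\omega_1|^{p-2}\Big(1+\nu\frac{\omega_2}{\omega_1}\Big).
\]
We expand in $\eps$, uniformly in $(r,\theta)$, then average in $\theta$ and integrate in $r$. The constant term is $1-b\cdot e_1=0$, and the linear term has mean zero. This gives (\ref{exp}).

Now take $F=j$ and $\kappa=1$. Then $H$ vanishes if $\eps=0$ or $r=0$, because the integrand is then odd in $\omega$. Hence $|H|\leq C\eps r$, and
\[
f_\eps(y)=-2\int\frac{H(\eps,|z|,q\cdot y)}{|z|}\,dk
\]
satisfies $|f_\eps|\leq C\eps$. With all integrals restricted to $|z|>\tau$, identity (\ref{wavesource}) follows from $Y_\eps(y+z,-z)=-Y_\eps(y,z)$ by a change of variables. Finally let $\tau\to0$.
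\end{proof}

\begin{lemma}\label{Lsign}
There is $q$ with $\Lambda_k(q)<0$ in each of the following situations:
\begin{enumerate}
\item $1<p<4/3$, for every kernel;
\item $1<p<2$, for some kernel;
\item $p\geq p_0$, for some kernel, where $p_0$ depends only on $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take $q=\tau(1,-\nu,0,\dots,0)$. Expanding (\ref{Lsym}) gives
\[
L(q)=\frac{\tau^2}{2}P_2-\frac{\tau^4}{24}P_4+O(\tau^6),\qquad P_l=\mathrm{p.v.}\int_\Sp|\omega_1|^{p-2}\Big(1+\nu\frac{\omega_2}{\omega_1}\Big)(\omega_1-\nu\omega_2)^l\,d\omega.
\]
By homogeneity, each $P_l$ can be computed, up to a positive factor, with a Gaussian weight on $\R^N$. Let $X$ and $Z$ be independent, with $Z$ standard normal and $X$ of density proportional to $|x|^{p-2}e^{-x^2/2}$. Then $\Ex X^2=\nu^2$ and $\Ex X^4=\nu^4+2\nu^2$. After dropping odd terms, $P_2$ is a multiple of $\Ex(X^2-\nu^2Z^2)=0$, and $P_4$ is a positive multiple of
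\[
\Ex\big(X^4+2\nu^2X^2Z^2-3\nu^4Z^4\big)=2\nu^2-6\nu^4=2(p-1)(4-3p).
\]
If $p<4/3$, it follows that $L(q)<0$ for all small $\tau>0$. Since $k$ is supported in $\Bb$, we get $\Lambda_k(q)<0$ for every kernel.

For (2) and (3) it is enough to find $q$ with $L(q)<0$. Indeed, we then take a normalized radial density supported in a thin annulus $1-\eta<|z|<1$, and form its convex combination with any fixed kernel, giving the latter a small positive weight. The result satisfies (\ref{kernel}) and $\Lambda_k(q)<0$.

(2) Take $q=(\tau,-1,0,\dots,0)$ and let $\tau\to\infty$. Integrating (\ref{Lsym}) first over the sets $|\omega_1|=t$, we get
\[
L(q)=O(1)-\nu\int_0^1t^{p-3}\sin(\tau t)K(t)\,dt.
\]
Here $K$ is integrable and is smooth near $0$, and $K(0)>0$ because $\omega_2\sin\omega_2>0$ for $\omega_2\neq0$. Since $t^{p-3}|K(t)-K(0)|$ is integrable,
\[
L(q)=O(1)-\nu K(0)\,\tau^{2-p}\int_0^\tau t^{p-3}\sin t\,dt.
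\]
The last integral has a positive limit, so $L(q)\to-\infty$.

(3) For $p>2$ the integral defining $L$ converges absolutely, and its integrand is even. Parametrize the hemisphere $\omega_1>0$ by
\[
\omega=(1,X/\nu)\,(1+|X|^2/\nu^2)^{-1/2},\qquad X=(X_2,\dots,X_N)\in\R^{N-1}.
\]
Then $1+\nu\omega_2/\omega_1=1+X_2$, and $\omega_1^{p-2}d\omega$ is proportional to $(1+|X|^2/\nu^2)^{-(\nu^2+N-1)/2}dX$. This density tends to $e^{-|X|^2/2}$ as $p\to\infty$. For $\nu\geq\nu_0$ it is at most $(1+|X|^2/\nu_0^2)^{-\nu_0^2/2}$.

Take $q=(2\pi-A/\nu^2,A/\nu,0,\dots,0)$ with $A=\pi N^2$. Then
\[
\nu^2(2\pi-q\cdot\omega)\to A(1-X_2)+\pi|X|^2,
\]
and the left side is bounded in absolute value by $C(1+|X|^2)$. By dominated convergence, a positive multiple of $L(q)$ tends to the standard Gaussian expectation
\[
\Ex\Big[(1+X_2)\big(A(1-X_2)+\pi|X|^2\big)^2\Big]=\pi^2(N^2-1)-4\pi A<0.\qedhere
\]
\end{proof}

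We now turn these waves into competitors for a control problem whose local version has a classical solution.

\begin{theorem}\label{Tgap}
Let $N\geq2$, $h=h_0=1_\Omega$, $\gamma=1$, and $u_0(x)=x_1$ on $\Omega+\Bb$. There are $M\geq0$ and $\psi\in C_c^\infty(\Omega)$, independent of the kernel, such that for
\[
G(x,u)=M|u-x_1|,\qquad\Phi(g)=-\langle g,\psi\rangle,
\]
the pair $(g,u)=(0,x_1)$ solves $(\mathcal P^{loc})$ and $r_{loc}=|\Omega|$. Suppose that $\Lambda_k(q)<0$ for some $q$. This holds for every kernel if $p<4/3$, and for some kernels if $4/3\leq p<2$ or $p\geq p_0(N)$. Then:
\begin{enumerate}
\item $r_k<r_{loc}$, and in particular $V_k\neq V_{loc}$.
\item If $p<2$ and $\beta_\delta\to0$, then $m(\delta,\beta_\delta)\to r_{loc}$ if and only if $\beta_\delta/\delta^{p'}\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the data.} Let $\mathcal K$ be the set of vectors $c\in\R^N$ for which the function $t\mapsto|t|^p-c\cdot j(t)$ lies above its tangent plane at $e_1$. This set is closed and convex, and it contains $b$ by Lemma \ref{LLP}. It also contains a ball $\{|c|\leq\eta\}$ with $\eta>0$, because
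\[
\frac{|j(t)-e_1-j'(e_1)(t-e_1)|}{|t|^p-1-p(t_1-1)}
\]
is continuous for $t\neq e_1$ and bounded near $e_1$ and at infinity.

Take a closed ball $\overline{B(x_0,R)}\subset\Omega$ and put $d(x)=\eta(R-|x-x_0|)_+$. The function $\max\{-d,\min\{b\cdot(x-x_0),d\}\}$ has compact support in $\Omega$. Its gradient lies in $\mathcal K$ almost everywhere and equals $b$ near $x_0$. By mollifying it we obtain $\psi\in C_c^\infty(\Omega)$ with $\nabla\psi\in\mathcal K$ everywhere and $\nabla\psi=b$ on a ball $U\Subset\Omega$.

Let $\alpha=pe_1-j'(e_1)\nabla\psi$ and $M=\|\dv\alpha\|_\infty$. The local cost of any $u\in u_0+W_0^{1,p}(\Omega)$ satisfies
\begin{multline*}
\int_\Omega\big(|\nabla u|^p-\nabla\psi\cdot j(\nabla u)+M|u-x_1|\big)dx\\
\geq\int_\Omega\big(1-\partial_1\psi+\alpha\cdot\nabla(u-x_1)+M|u-x_1|\big)dx\geq|\Omega|,
\end{multline*}
with equality for $u=x_1$. By Theorem \ref{Tlimit}, $r_{loc}=|\Omega|$.

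\emph{Step 2: an approximate solution.} Fix a small $\eps>0$. As in (\ref{vdelta}), let $v_\delta=u_0+\delta\chi_\delta\phi_\eps(\cdot/\delta)$, where $\chi_\delta$ is the cut-off of $U$. We claim that, uniformly in $w\in X_0$,
\begin{equation}\label{resid}
\Big|B_h(v_\delta,w)-\frac1\delta\int\chi_\delta f_\eps(x/\delta)\,w\,dx\Big|\leq o(1)\big(\|D_\delta w\|_p+\|w/\delta\|_p\big).
\end{equation}
The functions $1_\Omega\,j(D_\delta v_\delta)$ and $\chi_\delta Y_\eps(x/\delta,z)+(1-\chi_\delta)Y_0$ are uniformly bounded. On the support of $D_\delta w$ they agree, unless $x$ is within $2\sqrt\delta$ of $\partial U\cup\partial\Omega$. Replacing the first by the second in $B_h(v_\delta,w)$ therefore costs $o(1)\|D_\delta w\|_p$. By the product rule, moving $\chi_\delta$ and $1-\chi_\delta$ inside $D_\delta w$ costs at most $C\delta^{1/2}\|w/\delta\|_p$. We then apply (\ref{wavesource}) to $\chi_\delta w$, and, with $\eps=0$, to $(1-\chi_\delta)w$. This proves (\ref{resid}).

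\emph{Step 3: an admissible pair.} Let $u_\delta$ minimize
\[
\frac1pB_h(w,w)-\frac1\delta\int\chi_\delta f_\eps(x/\delta)\,w\,dx+\frac1p\Big\|\frac{w-v_\delta}{\delta}\Big\|_p^p
\]
over $u_0+X_0$, and put $w_\delta=u_\delta-v_\delta$. Then $u_\delta$ is the state of
\[
g_\delta=\delta^{-1}\big(\chi_\delta f_\eps(\cdot/\delta)-j(w_\delta/\delta)\big)\in L^{p'}(\Omega).
\]
Testing the equation with $w_\delta$ and using (\ref{resid}), we get
\[
B_h(u_\delta,w_\delta)-B_h(v_\delta,w_\delta)+\|w_\delta/\delta\|_p^p\leq o(1)\big(\|D_\delta w_\delta\|_p+\|w_\delta/\delta\|_p\big).
\]
The difference of the first two terms is nonnegative, and it is at least $c\|D_\delta w_\delta\|_p^p-C$. So the two norms on the right are bounded, and then, by (P3), they tend to zero. It follows that $\limsup\delta^{p'}\int|g_\delta|^{p'}\leq C\eps^{p'}|U|$. It also follows that $u_\delta\to u_0$, with the same limit energy and flux as $v_\delta$. These are $E(e_1,\phi_\eps)$ and $S(e_1,\phi_\eps)$ in $U$, and $1$ and $e_1$ in $\Omega\setminus U$.

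\emph{Step 4: conclusion.} Suppose that $\beta_\delta/\delta^{p'}\to\ell<\infty$ along some sequence $\delta\to0$. Since $\int_\Omega\partial_1\psi\,dx=0$ and $b\cdot e_1=1$, Step 3 and (\ref{exp}) give, along this sequence,
\begin{align*}
\limsup m(\delta,\beta_\delta)&\leq|\Omega|+|U|\big(E(e_1,\phi_\eps)-b\cdot S(e_1,\phi_\eps)+C\ell\eps^{p'}\big)\\
&\leq|\Omega|+|U|\big((p-1)\Lambda_k(q)\,\eps^2+C\eps^3+C\ell\eps^{p'}\big).
\end{align*}
If $\beta_\delta=0$, the right side is less than $|\Omega|$ for small $\eps$, and Theorem \ref{Tlimit} gives (1). If $p<2$, then $p'>2$, so the same holds for every finite $\ell$. This proves the necessity in (2), and the sufficiency is part of Theorem \ref{Tlimit}. The cases listed in the statement come from Lemma \ref{Lsign}.
\end{proof}

\end{document}
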